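# Optimal stopping under model uncertainty: when does the minimax identity hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal Q$ be a convex set of probability measures on a filtered space, all absolutely continuous with respect to a reference measure $P$. We determine when the identity

$$\sup_{\tau}\inf_{Q\in\mathcal Q}\mathbb E_Q[Y_\tau]=\inf_{Q\in\mathcal Q}\sup_{\tau}\mathbb E_Q[Y_\tau]$$

holds, with non-randomized stopping times, for all bounded rewards and all finite sets of exercise dates. The necessary and sufficient condition is a weak form of time consistency, which we call *consistency on rare events*. For weakly compact $\mathcal Q$ it also gives the identity for continuous exercise, and it is then necessary as well if the filtration is left-continuous.

We deduce that the identity is equivalent to full time consistency for three classes of closed sets: arbitrary sets on purely atomic filtrations; sets cut out of a time-consistent set by finitely many bounded moment equations and a strictly feasible continuous convex inequality; and law-invariant sets on sufficiently rich filtrations. In the last class only $\{P\}$ and the set of all absolutely continuous measures qualify.

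## 1. Introduction

An agent has to stop a reward process $(Y_t)$ and knows only that the true model lies in a convex set $\mathcal Q$ of priors. The classical theory of optimal stopping becomes available to her once

$$\sup_{\tau}\inf_{Q\in\mathcal Q}\mathbb E_Q[Y_\tau]=\inf_{Q\in\mathcal Q}\sup_{\tau}\mathbb E_Q[Y_\tau].\tag{1.1}$$

The right-hand side involves only ordinary stopping problems, which can be treated by dynamic programming or by the dual method of Rogers [18]. In finance, (1.1) says that the buyer's price of an American option is the infimum of its model prices.

Two general reasons for (1.1) are known. The first is time consistency, that is, stability of $\mathcal Q$ under pasting; see [2, 10, 11, 17], and [15] for non-dominated sets. The second goes back to Belomestny and Krätschmer [5]. For divergence risk measures on atomless filtrations, they interchanged a supremum over stopping times with an infimum over a real parameter. They did so by passing to randomized stopping times and then removing the randomization with a Lyapunov-type argument. This approach was carried over to (1.1), under compactness assumptions on $\mathcal Q$, in [4]; see also [13].

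It is also known from an example that (1.1) can fail for martingale measures calibrated to option prices ([1], [3, Remark 3.3]). To our knowledge, the sets for which it holds have not been characterized.

We give such a characterization for dominated sets, bounded rewards and finitely many exercise dates (Theorem 3.2). It extends to continuous exercise for weakly compact sets on left-continuous filtrations (Theorem 3.3).

To describe the condition, suppose that at time $t$ the agent holds a known amount $X$ and is offered a gamble $D$. Suppose that on every event observable at time $t$, some prior finds the gamble unfavourable. Time consistency demands that the worst-case expectation of $X+D$ then be at most that of $X$. Our condition demands less. It bounds the worst-case expectation of $X+D$ by a number $a$ only if, on all sufficiently *rare* events, the objecting prior can be chosen to value $X$ at no more than $a$.

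Both known reasons for (1.1) imply this condition in a few lines. The criterion also yields converse theorems for closed sets of priors.

- On purely atomic filtrations, such as trees, the identity is equivalent to time consistency (Theorem 3.5).
- The same is true on every filtration for sets obtained from a time-consistent set by finitely many bounded moment equations and a strictly feasible continuous convex inequality. On filtrations that are atomless after time zero, such a set must even be a face of the unconstrained one (Theorem 3.6).
- On sufficiently rich filtrations, every nontrivial law-invariant set violates the identity (Theorem 3.7). This covers Average Value at Risk and divergence balls.

Section 2 fixes the notation and Section 3 states the results. They are compared with earlier work in Section 4 and illustrated in Section 5. Section 6 treats the problem with randomized stopping times. The main step is to remove the randomization when the objective is only semicontinuous and the filtration may have atoms. The proofs are in Section 7.

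## 2. The set-up

Fix $0<T<\infty$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$. The filtration is right-continuous, $\mathcal F_0$ consists of the events of probability $0$ or $1$, and $\mathcal F_T=\mathcal F$. Discrete time models correspond to piecewise constant filtrations. For $B\in\mathcal F_t$ put $\mathcal F_t(B)=\{A\in\mathcal F_t\mid A\subseteq B\}$.

A *prior* is a probability measure $Q\ll P$. We identify it with its density $Z^Q$ and write

$$Z^Q_t=\mathbb E[Z^Q\mid\mathcal F_t],\qquad \|Q-R\|=\mathbb E|Z^Q-Z^R|.$$

The words closed, compact and continuous refer to this norm. Weak compactness refers to $\sigma(L^1,L^\infty)$. A convex set is weakly compact if and only if it is closed and uniformly integrable.

Throughout, $\mathcal Q$ is a nonempty convex set of priors, and

$$\mathcal E(X)=\inf_{Q\in\mathcal Q}\mathbb E_Q[X],\qquad X\in L^\infty .$$

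This functional is monotone, positively homogeneous, superadditive and $1$-Lipschitz. By dominated convergence,

$$\mathcal E(X)\ge\limsup_n\mathcal E(X_n)\quad\text{if }(X_n)\text{ is uniformly bounded and }X_n\to X\text{ a.s.}\tag{2.1}$$

A *reward process* is a bounded, adapted, right-continuous process. Let $\mathcal T$ be the set of stopping times with values in $[0,T]$. For a nonempty finite $\mathbb T\subseteq[0,T]$, let $\mathcal T_{\mathbb T}$ be the set of those with values in $\mathbb T$. We say that $\mathcal Q$ has the *minimax property* if

$$\sup_{\tau\in\mathcal T_{\mathbb T}}\mathcal E(Y_\tau)=\inf_{Q\in\mathcal Q}\sup_{\tau\in\mathcal T_{\mathbb T}}\mathbb E_Q[Y_\tau]\tag{2.2}$$

for every such $\mathbb T$ and every reward process $Y$. The inequality $\le$ always holds. Note that any bounded adapted family $(Y_t)_{t\in\mathbb T}$ extends to a piecewise constant reward process.

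Let $Q,R$ be priors and let $B\in\mathcal F_t$ with $B\subseteq\{Z^R_t>0\}$. The *pasting* $Q\otimes_{t,B}R$ is the prior with density

$$1_{B^c}\,Z^Q+1_B\,Z^Q_t\,\frac{Z^R}{Z^R_t}.$$

It agrees with $Q$ on $\mathcal F_t$, and $\|Q\otimes_{t,B}R-Q\|\le2Q(B)$. A set of priors is *stable under pasting*, or *time consistent*, if it contains all pastings of its members (cf. [6, 8, 10]). Examples are singletons, the set of all priors, and the set of priors under which a given bounded process is a martingale.

**Example 2.1.** A set of priors is *law invariant* if, together with a density, it contains every density with the same law under $P$. The set $\{Q\mid Z^Q\le1/\alpha\}$ with $\alpha\in\,]0,1[$ is law invariant, and for it $\mathcal E=-AV@R_\alpha$. So is the divergence ball $\{Q\mid\mathbb E[\Phi(Z^Q)]\le\kappa\}$. Here $\Phi:[0,\infty[\,\to[0,\infty]$ is convex, lower semicontinuous, superlinear and finite near $1$, and $\kappa>\Phi(1)$. These sets are weakly compact.

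**Example 2.2.** Let $\mathcal M$ be a closed convex set of priors which is stable under pasting. Let $C$ be a bounded $\mathbb R^m$-valued random variable, and let $\Psi:\mathcal M\to\mathbb R$ be convex and continuous. Consider

$$\mathcal Q=\{Q\in\mathcal M\mid \mathbb E_Q[C]=0,\ \Psi(Q)\le0\},\quad\text{where }\Psi(Q^\circ)<0\text{ for some }Q^\circ\in\mathcal Q .\tag{2.3}$$

With $\Psi\equiv-1$ we obtain, for instance, the martingale measures calibrated to finitely many bounded options. With $C=0$ we obtain the closed $\kappa$-neighbourhood, $\kappa>0$, of any convex set of priors. We also obtain balls of positive radius for any distance $\sup_{G\in\mathcal C}|\mathbb E_Q[G]-\mathbb E_R[G]|$ with a uniformly bounded class $\mathcal C$.

## 3. Main results

### 3.1. The criterion

A *test* is a quadruple $(t,B,X,D)$ with $t\in[0,T[$, $B\in\mathcal F_t$ and $X,D\in L^\infty$, such that $1_BX$ is $\mathcal F_t$-measurable and $D=0$ outside $B$. Thus on $B$ the amount $X$ is known at time $t$, and the gamble $D$ may be added to it.

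**Definition 3.1.** The set $\mathcal Q$ is *consistent on rare events* if

$$\mathcal E(X+D)\le a$$

for every test $(t,B,X,D)$ and every $a\in\mathbb R$ which satisfy the following two conditions.

- **(R1)** There is $\delta>0$ such that $\mathcal E(1_AD)\le-\delta P(A)$ for all $A\in\mathcal F_t(B)$.
- **(R2)** There is $\varepsilon>0$ such that, for every $A\in\mathcal F_t(B)$ with $P(A)\le\varepsilon$, some $Q\in\mathcal Q$ satisfies $\mathbb E_Q[1_AD]\le0$ and $\mathbb E_Q[X]\le a$.

Taking $A=\emptyset$ in (R2) gives $\mathcal E(X)\le a$. Since $\mathcal F_0$ is trivial, tests with $t=0$ therefore impose no restriction.

**Theorem 3.2.** *For a nonempty convex set $\mathcal Q$ of priors, the following statements are equivalent.*

1. *$\mathcal Q$ has the minimax property.*
2. *Identity (2.2) holds for all reward processes and all two-point sets $\mathbb T=\{t,T\}$.*
3. *$\mathcal Q$ is consistent on rare events.*

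No closedness or compactness of $\mathcal Q$ is assumed, and the filtration may have atoms. For continuous exercise we have the following version.

**Theorem 3.3.** *Let $\mathcal Q$ be weakly compact. If it is consistent on rare events, then every reward process satisfies*

$$\sup_{\tau\in\mathcal T}\mathcal E(Y_\tau)=\min_{Q\in\mathcal Q}\sup_{\tau\in\mathcal T}\mathbb E_Q[Y_\tau].\tag{3.1}$$

*Conversely, suppose that $\mathcal F_{t-}=\mathcal F_t$ for $t\in\,]0,T[$, as in a Brownian filtration. If (3.1) holds for every reward process, then $\mathcal Q$ is consistent on rare events.*

### 3.2. Sufficient conditions

Part (i) below shows in what sense the criterion weakens time consistency. Part (ii) is the mechanism of [4, 5].

**Proposition 3.4.**

*(i) If $\mathcal Q$ is stable under pasting, then*

$$\mathcal E(X+D)\le\mathcal E(X)\quad\text{for every test satisfying (R1)},\tag{3.2}$$

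*so $\mathcal Q$ is consistent on rare events. For closed $\mathcal Q$, (3.2) is equivalent to stability under pasting.*

*(ii) If $\mathcal Q$ is relatively compact and $\mathcal F_t$ is atomless for every $t>0$, then $\mathcal Q$ is consistent on rare events.*

*(iii) The same conclusion holds if $\mathcal Q$ is weakly compact and, for every $t>0$, some uniformly distributed $\mathcal F_t$-measurable variable is independent of $\mathcal H=\sigma(Z^Q,\ Q\in\mathcal Q)$.*

### 3.3. When time consistency is necessary

**Theorem 3.5.** *Let $\mathcal F_t$ be purely atomic for every $t<T$, and let $\mathcal Q$ be closed. Then $\mathcal Q$ has the minimax property if and only if it is stable under pasting.*

**Theorem 3.6.** *Let $\mathcal Q$ be of the form (2.3).*

*(i) On any filtration, $\mathcal Q$ has the minimax property if and only if it is stable under pasting.*

*(ii) Let $\mathcal F_t$ be atomless for every $t>0$. Then $\mathcal Q$ has the minimax property if and only if it is a face of the convex set $\mathcal M$. If moreover $0$ lies in the relative interior of $\{\mathbb E_Q[C]\mid Q\in\mathcal M\}$, this happens if and only if $\mathcal Q=\mathcal M$.*

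Here are two consequences of (ii), for filtrations that are atomless after time zero.

First, calibrate the martingale measures of a bounded price process to finitely many bounded options, with quoted prices in the relative interior of the set of model prices. Then the minimax property survives only if the calibration excludes no martingale measure at all.

Second, take any convex set of priors and any $\kappa>0$. Its closed $\kappa$-neighbourhood lacks the minimax property, unless it contains every prior.

**Theorem 3.7.** *Suppose that, for some $t$, the $\sigma$-algebra $\mathcal F_t$ is atomless and independent of an event $S$ with $0<P(S)<1$. Let $\mathcal Q$ be closed and law invariant. Then $\mathcal Q$ has the minimax property if and only if it is $\{P\}$ or the set of all priors.*

Combining Theorems 3.2, 3.3 and 3.7, we see that on a Brownian filtration each set in Example 2.1 violates (3.1) for some reward process.

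### 3.4. Additive dual representation

For a prior $Q$, complete the filtration under $Q$. Let $\mathcal N_0(Q)$ be the set of right-continuous $Q$-martingales $M$ with $M_0=0$ and $\mathbb E_Q[\sup_t|M_t|]<\infty$. By [18, Theorem 2.1], every reward process satisfies

$$\sup_{\tau\in\mathcal T}\mathbb E_Q[Y_\tau]=\inf_{M\in\mathcal N_0(Q)}\mathbb E_Q\Big[\sup_{t}(Y_t-M_t)\Big].$$

So Theorem 3.3 also tells us when this method gives sharp upper bounds for the robust problem.

**Corollary 3.8.** *Let $\mathcal Q$ be weakly compact, and let $\mathcal F_{t-}=\mathcal F_t$ for $t\in\,]0,T[$. Then*

$$\sup_{\tau\in\mathcal T}\mathcal E(Y_\tau)=\min_{Q\in\mathcal Q}\ \inf_{M\in\mathcal N_0(Q)}\mathbb E_Q\Big[\sup_{t\in[0,T]}(Y_t-M_t)\Big]$$

*holds for all reward processes if and only if $\mathcal Q$ is consistent on rare events.*

## 4. Discussion

The closest earlier work is [4], which gives sufficient conditions for (1.1) without time consistency. Its preprint version also shows (Proposition 4.1 there) that an auxiliary relation used in earlier proofs of (1.1) holds in general only for time-consistent sets. That result limits a method of proof. Theorems 3.5–3.7 concern the identity itself.

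Parts (i) and (ii) of Proposition 3.4 are included to show how the known mechanisms fit the criterion. The equivalence in (i) is a variant of the usual description of time consistency [6, 8, 10]. Part (iii) reflects Raiffa's observation [16] that an unambiguous coin can hedge ambiguity. By (ii) and (iii), the hypotheses of Theorems 3.5–3.7 cannot simply be dropped.

Kupper and Schachermayer [12] proved that relevant, law-invariant, time-consistent risk measures on a rich filtration are entropic. The coherent members of that family are given by the expectation and the worst case. Their theorem is invoked in [5] to explain why Average Value at Risk lies outside the time-consistent theory. Theorem 3.7 reaches the same two coherent functionals from the minimax property, which in general is strictly weaker than time consistency.

Bayraktar and Zhou [3] showed that the right-hand side of (1.1) is the buyer's price of a *divisible* American option in a discrete time market with static hedging instruments. Theorem 3.6 shows that the gap found in [1] occurs for every set of the form (2.3) that is not time consistent.

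Our necessity statements concern the identity for all rewards. It may survive for special classes, as in [14], where convex payoffs are treated under prescribed marginals. We do not treat non-dominated sets or penalty functions, and we do not claim that the supremum over $\tau$ is attained.

## 5. An example

Let $\mathcal Q=\{Q\mid Z^Q\le2\}$, so that $\mathcal E(X)$ is the mean of the lower half of the distribution of $X$. Let $B\in\mathcal F_t$, let $S$ be independent of $\mathcal F_t$, and suppose $P(B)=P(S)=1/2$. For $n\ge2$ and $\mathbb T=\{t,T\}$ put

$$Y_t=1_B+2\cdot1_{B^c},\qquad Y_T=(n+1)1_{B\cap S}+2\cdot1_{B^c}.$$

Let $\tau\in\mathcal T_{\mathbb T}$ and $p=P(B\cap\{\tau=T\})$. The lower half of the law of $Y_\tau$ has masses $p/2$, $1/2-p$, $p/2$ at the points $0,1,2$. So the left-hand side of (2.2) equals $1$.

The mixture $(1-1/n)Y_t+Y_T/n$ equals $1-1/n$ on $B\setminus S$ and $2$ elsewhere. Hence the right-hand side is at least

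$$\frac32-\frac1{2n}.$$

This bound is attained by the density with values $2$, $2/n$, $1-1/n$ on $B\setminus S$, $B\cap S$, $B^c$, under which $(Y_t,Y_T)$ is a martingale. The two sides of (2.2) can thus differ by almost fifty per cent.

The criterion detects this with $X=Y_t$ and $D=1_{B\cap S}-\frac12 1_{B\setminus S}$. The density $2\cdot1_{S^c}$ gives (R1). For $A\in\mathcal F_t(B)$, take the density equal to $0$ on $A\cap S$, to $2$ on the rest of $B$, and to $2P(A)$ on $B^c$. It gives $\mathbb E_Q[1_AD]\le0$ and $\mathbb E_Q[X]=1+P(A)$. So (R2) holds for every $a>1$, whereas $\mathcal E(X+D)=5/4$.

## 6. The problem with randomized stopping times

As in [5], we first prove a minimax result for randomized stopping times and then return to ordinary ones.

Let $\mathbb T=\{t_1<\dots<t_n\}$. A *randomized stopping time* is a tuple $\xi=(\xi_1,\dots,\xi_n)$ of nonnegative variables $\xi_k\in L^\infty(\mathcal F_{t_k})$ with sum $1$. Let $\mathcal T^r_{\mathbb T}$ be the set of these tuples, and put $Y_\xi=\sum_k\xi_kY_{t_k}$. Ordinary stopping times correspond to tuples of indicators.

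**Proposition 6.1.** *For every reward process,*

$$\max_{\xi\in\mathcal T^r_{\mathbb T}}\mathcal E(Y_\xi)=\inf_{Q\in\mathcal Q}\sup_{\tau\in\mathcal T_{\mathbb T}}\mathbb E_Q[Y_\tau].$$

In [5], the return to ordinary stopping times rests on the weak\* density of tuples of indicators. That argument is not available here. Density fails in the presence of atoms, and $\xi\mapsto\mathcal E(Y_\xi)$ is in general only upper semicontinuous. We use an exhaustion argument instead.

**Proposition 6.2.** *If $\mathcal Q$ is consistent on rare events, then for every reward process*

$$\sup_{\tau\in\mathcal T_{\mathbb T}}\mathcal E(Y_\tau)=\max_{\xi\in\mathcal T^r_{\mathbb T}}\mathcal E(Y_\xi).$$

## 7. Proofs

### 7.1. Proof of Proposition 6.1

We use the following case of Fan's theorem [9, Theorem 2]. Let $K$ be a compact convex subset of a Hausdorff topological vector space and $L$ a convex set. If $f:K\times L\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_K\inf_Lf=\inf_L\max_Kf$.

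By the Banach–Alaoglu theorem, $\mathcal T^r_{\mathbb T}$ is compact in the product of the weak\* topologies. So the theorem applies to $f(\xi,Q)=\mathbb E_Q[Y_\xi]$. Moreover,

$$Y_\xi=\int_0^1Y_{\tau_u}\,du,\qquad \tau_u=\min\{t_k\mid\xi_1+\dots+\xi_k\ge u\}\in\mathcal T_{\mathbb T}.$$

Hence $\max_\xi\mathbb E_Q[Y_\xi]=\sup_\tau\mathbb E_Q[Y_\tau]$ for each $Q$. $\square$

### 7.2. Proof of Proposition 6.2

The next lemma is the core of the argument. It uses a maximal element in the manner of Ekeland's variational principle [7].

**Lemma 7.1.** *Let $\mathcal Q$ be consistent on rare events, let $(t,B,X_0,D_0)$ be a test, and let $r_0\in\,]0,1[$. Then*

$$\sup_{G\in\mathcal F_t(B)}\mathcal E(X_0+1_GD_0)\ge\mathcal E(X_0+r_0D_0).$$

**Proof.** Fix $\eta>0$. Consider pairs $(G,r)$ with $G\in\mathcal F_t(B)$, taken modulo null sets, and $r\in[0,r_0]$. Put

$$W(G,r)=X_0+(1_G+r1_{B\setminus G})D_0,\qquad \varphi(G,r)=\mathcal E(W(G,r))+\eta\,(P(G)-r).$$

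Write $(G,r)\preceq(G',r')$ if $G\subseteq G'$ and $r'\le r$. Let $\mathcal S$ be the set of pairs with $\varphi(G,r)\ge\varphi(\emptyset,r_0)$.

The bounded function $P(G)-r$ is strictly increasing for $\preceq$. Hence every nonempty chain in $\mathcal S$ contains a cofinal nondecreasing sequence $(G_j,r_j)$. The pair $(\bigcup_jG_j,\lim_jr_j)$ is an upper bound of the chain, and it lies in $\mathcal S$ by (2.1). By Zorn's lemma, $\mathcal S$ has a maximal element $(G,r)$.

Put $v=\mathcal E(W(G,r))$. Every strictly larger pair $(G',r')$ lies outside $\mathcal S$, so $\varphi(G',r')<\varphi(G,r)$. This means

$$\mathcal E(W(G',r'))<v-\eta\,\big(P(G'\setminus G)+r-r'\big).\tag{7.1}$$

We claim that $r=0$. Suppose that $r>0$, and set

$$B'=B\setminus G,\qquad X=X_0+1_GD_0,\qquad D=r1_{B'}D_0,\qquad a=v-\eta r .$$

Then $(t,B',X,D)$ is a test, and $\mathcal E(X+D)=v>a$. We obtain a contradiction by verifying (R1) and (R2).

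*Condition (R1).* Let $A\in\mathcal F_t(B')$ with $P(A)>0$. We have $W(G\cup A,r)=X+D+\frac{1-r}{r}1_AD$. By superadditivity and (7.1),

$$v+\frac{1-r}{r}\,\mathcal E(1_AD)<v-\eta P(A).$$

So (R1) holds with $\delta=\eta r/(1-r)$.

*Condition (R2).* Applying (7.1) to $(G,0)$ gives $\mathcal E(X)<a$. Choose $Q_0\in\mathcal Q$ with $\mathbb E_{Q_0}[X]<a$. Then choose $\varepsilon>0$ such that

$$\mathbb E_{Q_0}[X]+\|D_0\|_\infty Q_0(A)<a\quad\text{whenever }P(A)\le\varepsilon .$$

For null sets $A$, the prior $Q_0$ is as required in (R2). So let $A\in\mathcal F_t(B')$ with $0<P(A)\le\varepsilon$. We first show that

$$\mathcal E(X+s1_AD)<a\quad\text{for all }s\ge0.\tag{7.2}$$

For $s\le1/r$ this follows by evaluating under $Q_0$. For $s>1/r$ put $\lambda=\frac{1-r}{r(s-1)}\in\,]0,1[$. Then

$$(1-\lambda)(X+D)+\lambda(X+s1_AD)=W\big(G\cup A,(1-\lambda)r\big).$$

Concavity of $\mathcal E$ and (7.1) yield

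$$(1-\lambda)v+\lambda\,\mathcal E(X+s1_AD)<v-\eta\lambda r,$$

which is (7.2).

Now suppose that the convex set $\{(\mathbb E_Q[X]-a,\ \mathbb E_Q[1_AD])\mid Q\in\mathcal Q\}$ does not meet the quadrant $]-\infty,0]^2$. By separation in the plane there are $\lambda_1,\lambda_2\ge0$, not both zero, with

$$\lambda_1(\mathbb E_Q[X]-a)+\lambda_2\,\mathbb E_Q[1_AD]\ge0\quad\text{for all }Q\in\mathcal Q .$$

The case $\lambda_1=0$ contradicts (R1), and the case $\lambda_1>0$ contradicts (7.2). This proves (R2).

Hence $r=0$. Since $(G,0)\in\mathcal S$, we get $\mathcal E(X_0+1_GD_0)\ge\mathcal E(X_0+r_0D_0)-2\eta$. As $\eta$ was arbitrary, the lemma follows. $\square$

Now let $\xi\in\mathcal T^r_{\mathbb T}$. Define its continuation probabilities by

$$h_k=\frac{1-\xi_1-\dots-\xi_k}{1-\xi_1-\dots-\xi_{k-1}},\qquad 0/0:=0 .$$

Each $h_k$ is $\mathcal F_{t_k}$-measurable with values in $[0,1]$, we have $h_n=0$, and $\xi_k=h_1\cdots h_{k-1}(1-h_k)$. Conversely, every such tuple $(h_k)$ defines a randomized stopping time. By uniform approximation we may assume, at an arbitrarily small loss in $\mathcal E(Y_\xi)$, that each $h_k$ takes finitely many values.

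Let $r_0\in\,]0,1[$ be a value of some $h_k$, and let $B=\{h_k=r_0\}$. If $h_k$ is replaced on $B$ by a function $g$, the reward becomes $X_0+gD_0$, where $X_0$ and $D_0$ do not depend on $g$ and $D_0$ vanishes outside $B$. On $B$ we have

$$X_0=\sum_{j<k}\xi_jY_{t_j}+h_1\cdots h_{k-1}Y_{t_k},$$

which is $\mathcal F_{t_k}$-measurable. So $(t_k,B,X_0,D_0)$ is a test.

By Lemma 7.1 we can replace $r_0$ by an indicator at an arbitrarily small loss. This removes one fractional value and leaves the other $h_j$ unchanged. After finitely many such steps all $h_k$ are indicators, and they define an ordinary stopping time. This proves $\ge$ in the proposition, and $\le$ is trivial. $\square$

### 7.3. Proof of Theorem 3.2

Propositions 6.1 and 6.2 give 3 $\Rightarrow$ 1, and 1 $\Rightarrow$ 2 is trivial.

Assume 2. Let a test $(t,B,X,D)$ and a number $a$ satisfy (R1) and (R2). Choose $s\ge1$ with $\|X\|_\infty-s\delta\varepsilon\le a$. As rewards at the dates $t$ and $T$ take

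$$H=1_BX-\|X\|_\infty1_{B^c},\qquad F=X+sD.\tag{7.3}$$

Let $\tau\in\mathcal T_{\{t,T\}}$ and $A=B\cap\{\tau=T\}$. Then $Y_\tau\le X+s1_AD$. If $P(A)\le\varepsilon$, then $\mathcal E(Y_\tau)\le a$ by (R2). Otherwise (R1) gives $\mathcal E(Y_\tau)\le\|X\|_\infty-s\delta\varepsilon\le a$. So the left-hand side of (2.2) is at most $a$.

Stopping at $t$ on $B$ and at $T$ elsewhere yields $X$. Stopping at $T$ yields $X+sD$. Since $X+D$ is a convex combination of these two rewards, the right-hand side of (2.2) is at least $\mathcal E(X+D)$. Hence $\mathcal E(X+D)\le a$. $\square$

### 7.4. Proof of Theorem 3.3

Let $V$ be the left-hand side of (3.1). Put $\mathbb T_n=\{kT/2^n\mid0\le k\le2^n\}$ and

$$f_n(Q)=\sup_{\tau\in\mathcal T_{\mathbb T_n}}\mathbb E_Q[Y_\tau].$$

The functions $f_n$ are weakly lower semicontinuous. By right-continuity of $Y$ they increase to $f(Q)=\sup_{\tau\in\mathcal T}\mathbb E_Q[Y_\tau]$.

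Theorem 3.2 gives $\min_{\mathcal Q}f_n\le V$. So the sets $\{Q\in\mathcal Q\mid f_n(Q)\le V\}$ are nonempty, weakly compact and decreasing. A common point $Q^*$ satisfies $f(Q^*)\le V$. Since $V\le f$ on $\mathcal Q$, this proves (3.1).

For the converse, take a test with $t>0$ and a number $a$ satisfying (R1) and (R2). Define $H,F$ by (7.3), and let $M=\max(\|H\|_\infty,\|F\|_\infty)$. For $u<t$ put

$$H_u=\mathbb E[H\mid\mathcal F_u],\qquad B_u=\{P(B\mid\mathcal F_u)>1/2\}.$$

As $u\uparrow t$, we have $H_u\to H$ and $1_{B_u}\to1_B$ boundedly in probability. By uniform integrability, the convergence holds in $L^1(Q)$ uniformly in $Q\in\mathcal Q$.

Let $Y^u$ be the reward process equal to $H_u$ on $[u,t[$, to $F$ at $T$, and to $-M$ at all other times. Every $\tau\in\mathcal T$ satisfies

$$Y^u_\tau\le1_{\{\tau<t\}}H_u+1_{\{\tau\ge t\}}F .$$

By the two-date bound of Section 7.3, the left-hand side of (3.1) for $Y^u$ is at most $a+o(1)$.

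Stopping at $u$ on $B_u$ and at $T$ elsewhere yields a reward converging to $X$ in the above sense. Stopping at $T$ yields $X+sD$. So the right-hand side of (3.1) is at least $\mathcal E(X+D)-o(1)$. Letting $u\uparrow t$ gives $\mathcal E(X+D)\le a$. $\square$

### 7.5. Proof of Theorem 3.5

Fix $t<T$. We say that $Q$ *follows $R$ on $A$* if $Q\otimes_{t,A}R=Q$. Every pasting $Q\otimes_{t,A}R$ follows $R$ on $A$, and the property is preserved under convex combinations.

The next lemma says that a pasting which is approximately possible on all rare events is possible exactly. It underlies all three converse theorems.

**Lemma 7.2.** *Let $\mathcal Q$ be closed and consistent on rare events. Let $Q,R\in\mathcal Q$ and $B\in\mathcal F_t$ with $B\subseteq\{Z^R_t>0\}$. Suppose that for every $\eta>0$ there is $\varepsilon>0$ with the following property: for each $A\in\mathcal F_t(B)$ with $P(A)\le\varepsilon$, some $Q^A\in\mathcal Q$ with $\|Q^A-Q\|\le\eta$ follows $R$ on $A$. Then $Q\otimes_{t,B}R\in\mathcal Q$.*

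**Proof.** The hypothesis passes to subsets of $B$, and $\mathcal Q$ is closed. So we may assume that $Z^R_t\ge c>0$ on $B$.

Let $F\in L^\infty$ and $\eta\in\,]0,1[$. On $B$ put $H=\mathbb E[Z^RF\mid\mathcal F_t]/Z^R_t+\eta$. Define a test by

$$X=1_{B^c}F+1_BH,\qquad D=1_B(F-H).$$

If $Q'$ follows $R$ on $A\in\mathcal F_t(B)$, then $\mathbb E_{Q'}[1_AD]=-\eta Q'(A)$. The choice $Q'=R$ gives (R1) with $\delta=\eta c$. The choice $Q'=Q^A$ gives (R2) with $a=\mathbb E_Q[X]+\eta\|X\|_\infty$. Since $X+D=F$, we obtain

$$\mathcal E(F)\le\mathbb E_Q[X]+\eta\|X\|_\infty\le\mathbb E_{Q\otimes_{t,B}R}[F]+\eta(\|F\|_\infty+2).\tag{7.4}$$

Letting $\eta\downarrow0$ shows that no $F\in L^\infty$ separates $Q\otimes_{t,B}R$ from the closed convex set $\mathcal Q$. The Hahn–Banach theorem completes the proof. $\square$

In the setting of Theorem 3.5, let $\mathcal Q$ have the minimax property. By Theorem 3.2 it is consistent on rare events. If $B$ is a finite union of atoms of $\mathcal F_t$, then every sufficiently rare $A\in\mathcal F_t(B)$ is null. So Lemma 7.2 applies with $Q^A=Q$. General $B$ follow by closedness, and pastings at time $T$ are trivial.

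The converse follows from Theorem 3.2 and Proposition 3.4(i), which we prove next. $\square$

### 7.6. Proof of Proposition 3.4

(i) Let a test satisfy (R1). Then every non-null $A\in\mathcal F_t(B)$ has a non-null $\mathcal F_t$-measurable subset on which $\mathbb E[Z^RD\mid\mathcal F_t]<0$ for some $R\in\mathcal Q$. On that subset $Z^R_t>0$. By exhaustion, $B$ is almost surely a countable disjoint union of such sets $B_j$, with associated priors $R_j$.

Given $Q\in\mathcal Q$, paste it successively with $R_1,\dots,R_N$ on $B_1,\dots,B_N$. The resulting prior $Q_N\in\mathcal Q$ satisfies

$$\mathbb E_{Q_N}[X]=\mathbb E_Q[X],\qquad \mathbb E_{Q_N}[D]\le\|D\|_\infty\, Q\Big(\bigcup_{j>N}B_j\Big).$$

Letting $N\to\infty$ and minimizing over $Q$ gives (3.2).

Conversely, (3.2) yields (7.4) without the priors $Q^A$. So for closed $\mathcal Q$ the proof of Lemma 7.2 shows stability under pasting.

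(ii), (iii) Take a test with $t>0$ and a number $a$ satisfying (R2). We may assume $\varepsilon<1$. It suffices to find $A_n\in\mathcal F_t(B)$ with $P(A_n)\le\varepsilon$ and

$$\sup_{Q\in\mathcal Q}\big|\mathbb E_Q[(1_{A_n}-\varepsilon)D]\big|\to0.\tag{7.5}$$

Indeed, the priors $Q_n$ which (R2) assigns to $A_n$ then satisfy $\mathbb E_{Q_n}[X+D]\le a+o(1)$.

In case (ii), let $R_1,\dots,R_N$ be a $1/n$-net of $\mathcal Q$. Apply Lyapunov's convexity theorem to the atomless vector measure $A\mapsto(P(A),\mathbb E_{R_1}[1_AD],\dots,\mathbb E_{R_N}[1_AD])$ on $\mathcal F_t(B)$. It gives $A_n$ with $P(A_n)=\varepsilon P(B)$ and $\mathbb E_{R_i}[(1_{A_n}-\varepsilon)D]=0$ for all $i$. The supremum in (7.5) is then at most $\|D\|_\infty/n$.

In case (iii), use the uniform variable to construct independent events $C_n\in\mathcal F_t$ of probability $\varepsilon$, jointly independent of $\mathcal H$. Put $A_n=B\cap C_n$ and $g_n=\mathbb E[(1_{C_n}-\varepsilon)D\mid\mathcal H]$. Bessel's inequality, applied conditionally on $\mathcal H$, gives $\sum_ng_n^2\le\|D\|_\infty^2$. So $g_n\to0$ boundedly almost surely. The expectation in (7.5) equals $\mathbb E[Z^Qg_n]$, and uniform integrability gives the claim. $\square$

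### 7.7. Proof of Theorem 3.6

*Step 1: reduction to a face.* Let $K=\{\mathbb E_Q[C]\mid Q\in\mathcal M\}$, and suppose that $0$ is not in the relative interior of $K$. Then some linear form $\ell$ is nonnegative but not identically zero on $K$. Put $G=\ell(C)$ and $\mathcal M'=\{Q\in\mathcal M\mid\mathbb E_Q[G]=0\}$. This is a closed face of $\mathcal M$ which contains $\mathcal Q$, and its set of moment vectors has lower dimension than $K$.

We check that $\mathcal M'$ is stable under pasting. Let $Q,R\in\mathcal M'$ and $B\in\mathcal F_t$ with $B\subseteq\{Z^R_t>0\}$. On $B\cap\{Z^Q_t>0\}$ put

$$\Delta=\mathbb E_R[G\mid\mathcal F_t]-\mathbb E_Q[G\mid\mathcal F_t],$$

and let $B_+$ be the part where $\Delta>0$. Under $R\otimes_{t,B_+}Q\in\mathcal M$, the mean of $G$ is $-\mathbb E_R[1_{B_+}\Delta]$. This must be nonnegative, so $B_+$ is null. Under $Q\otimes_{t,B}R\in\mathcal M$, the mean of $G$ is therefore $\mathbb E_Q[1_B\Delta]\le0$, and hence zero.

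After at most $m$ such reductions we obtain a closed face $\mathcal M_0\supseteq\mathcal Q$ of $\mathcal M$, stable under pasting, such that $0$ lies in the relative interior of $K_0=\{\mathbb E_Q[C]\mid Q\in\mathcal M_0\}$. If $0$ is in the relative interior of $K$, then $\mathcal M_0=\mathcal M$.

*Step 2: pasting on rare events.* Let $Q\in\mathcal Q$, $R\in\mathcal M_0$, $t<T$ and $\eta\in\,]0,1[$. We claim that for all $A\in\mathcal F_t(\{Z^R_t>0\})$ of sufficiently small probability, there is $Q^A\in\mathcal Q$ which follows $R$ on $A$ and satisfies

$$\|Q^A-Q\|\le\eta,\qquad Z^{Q^A}_t\ge Z^Q_t/4 .$$

Put $Q_1=(1-\eta/4)Q+(\eta/4)Q^\circ$. Then $\mathbb E_{Q_1}[C]=0$, $\Psi(Q_1)<0$ and $\|Q_1-Q\|\le\eta/2$. Choose $\theta\in\,]0,\eta/8]$ such that $\Psi\le0$ at all points of $\mathcal M$ within distance $4\theta$ of $Q_1$.

Let $L$ be the linear span of $K_0$. Choose $\rho>0$ and $R_1,\dots,R_N\in\mathcal M_0$ such that the convex hull of their moment vectors contains the ball of radius $2\rho$ about $0$ in $L$.

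Paste each of $Q_1,R_1,\dots,R_N$ with $R$ on $A$, and denote the results by $\tilde Q_1,\tilde R_1,\dots,\tilde R_N\in\mathcal M_0$. As $P(A)\to0$ they converge in norm to the original priors. Hence, once $P(A)$ is small enough:

- the convex hull of the moment vectors of the $\tilde R_j$ contains the ball of radius $\rho$ about $0$ in $L$, as one sees by comparing support functions;
- the vector $\frac{1-\theta}{\theta}\mathbb E_{\tilde Q_1}[C]$ lies in this ball;
- $\|\tilde Q_1-Q_1\|\le2\theta$.

So there is a convex combination $R'$ of the $\tilde R_j$ for which $Q^A=(1-\theta)\tilde Q_1+\theta R'$ satisfies $\mathbb E_{Q^A}[C]=0$. Since $\|Q^A-Q_1\|\le4\theta$, we have $Q^A\in\mathcal Q$ and $\|Q^A-Q\|\le\eta$. The prior $Q^A$ follows $R$ on $A$, and $Z^{Q^A}_t\ge(1-\theta)(1-\eta/4)Z^Q_t$. This proves the claim.

*Step 3: proof of (i).* The set $\mathcal Q$ is closed. If it has the minimax property, then Theorem 3.2, Lemma 7.2 and Step 2 with $R\in\mathcal Q$ show that it is stable under pasting. The converse follows from Proposition 3.4(i) and Theorem 3.2.

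*Step 4: proof of (ii).* Let $\mathcal Q$ be stable under pasting. Fix $Q\in\mathcal Q$, $R\in\mathcal M_0$ and $t\in\,]0,T[$. Since $\mathcal F_t$ is atomless, we can split

$$B_t=\{Z^Q_t>0,\ Z^R_t>0\}$$

into finitely many events $A_i\in\mathcal F_t$ to which Step 2 applies. Pasting $Q$ successively with $Q^{A_i}$ on $A_i$ gives $Q\otimes_{t,B_t}R\in\mathcal Q$.

Let $t\downarrow0$ along a sequence. The filtration is right-continuous and $\mathcal F_0$ is trivial, so $Z^Q_t\to1$ and $Z^R_t\to1$ almost surely. By Scheffé's lemma, $Q\otimes_{t,B_t}R\to R$ in norm. Thus $\mathcal Q=\mathcal M_0$, which is a face of $\mathcal M$.

Conversely, let $\mathcal Q$ be a face of $\mathcal M$, and let $R\in\mathcal M_0$. Since $0$ is in the relative interior of $K_0$, there are $R'\in\mathcal M_0$ and $\lambda\in\,]0,1[$ such that $R''=\lambda R+(1-\lambda)R'$ satisfies $\mathbb E_{R''}[C]=0$. For small $\theta>0$ we have $(1-\theta)Q^\circ+\theta R''\in\mathcal Q$. The face property gives $R\in\mathcal Q$. So again $\mathcal Q=\mathcal M_0$, which is stable under pasting.

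Together with (i) and the last sentence of Step 1, this proves (ii). $\square$

### 7.8. Proof of Theorem 3.7

Both trivial sets are stable under pasting, so they have the minimax property. Now let $\mathcal Q\ne\{P\}$ be closed and law invariant, with the minimax property. Since $\mathcal F_t$ is atomless, so is $\mathcal F$.

We first recall the standard fact that

$$Z\in\mathcal Q,\ G\in\mathcal F\quad\Longrightarrow\quad\mathbb E[Z\mid\sigma(G)]\in\mathcal Q.\tag{7.6}$$

To see this, take variables $Z_1,Z_2,\dots$ which, conditionally on $\sigma(G)$, are independent and have the conditional law of $Z$. They all belong to $\mathcal Q$, and their averages converge in $L^1$ to $\mathbb E[Z\mid\sigma(G)]$. In particular $1\in\mathcal Q$.

Take a nonconstant $Z\in\mathcal Q$, rearranged so that it takes its largest values on $S$. Then

$$k=\tfrac12\big(1+\mathbb E[Z\mid\sigma(S)]\big)\in\mathcal Q .$$

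It takes values $k_1>k_2>0$ on $S$ and $S^c$ respectively. Let $R$ be the prior with density $k$. By independence, $Z^R_t=1$.

Let $\pi_n$ be the law of a product of $n$ independent copies of $k$. We show by induction that the densities with law $\pi_n$ belong to $\mathcal Q$. This is clear for $n=1$.

Assume it for $n$, and let $Q\in\mathcal Q$ have an $\mathcal F_t$-measurable density $Z$ with law $\pi_n$. Put $z=k_1^{n-1}$. The events $L_i=\{Z=zk_i\}$, $i=1,2$, have positive probability. Let $A\in\mathcal F_t$ with $2P(A)\le\min_iP(L_i)$. Choose $G_i\subseteq L_i\setminus A$ with

$$P(G_1)=P(A\cap S),\qquad P(G_2)=P(A\setminus S).$$

Define $Z^A=zk$ on $A$. On $G_1\cup G_2$, give $Z^A$ the distribution that $Z$ has on $A$. Elsewhere put $Z^A=Z$.

Then $Z^A$ has law $\pi_n$, so it belongs to $\mathcal Q$. It follows $R$ on $A$, and $\|Z^A-Z\|\le2\|Z\|_\infty P(A)$. By Lemma 7.2, $Q\otimes_{t,\Omega}R\in\mathcal Q$. The density of this prior is $Zk$, which has law $\pi_{n+1}$. The induction is complete.

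Since $\mathbb E[\log k]<0$, the laws $\pi_n$ converge weakly to the point mass at $0$. Let $G$ be any event with $0<P(G)<1$. Choose densities $Z_n$ with law $\pi_n$ which take their largest values on $G$. Then $\|1_{G^c}Z_n\|_\infty\to0$, so

$$\mathbb E[Z_n\mid\sigma(G)]\to 1_G/P(G)\quad\text{in }L^1 .$$

By (7.6) and closedness, $1_G/P(G)\in\mathcal Q$. Convex combinations of such densities are dense in the set of all densities. Hence $\mathcal Q$ contains every prior. $\square$

## References

[1] E. Bayraktar, Y.-J. Huang and Z. Zhou. On hedging American options under model uncertainty. *SIAM J. Financial Math.* 6 (2015), 425–447.

[2] E. Bayraktar, I. Karatzas and S. Yao. Optimal stopping for dynamic convex risk measures. *Illinois J. Math.* 54 (2010), 1025–1067.

[3] E. Bayraktar and Z. Zhou. Arbitrage, hedging and utility maximization using semi-static trading strategies with American options. *Ann. Appl. Probab.* 26 (2016), 3531–3558.

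[4] D. Belomestny, T. Hübner, V. Krätschmer and S. Nolte. Minimax theorems for American options without time-consistency. *Finance Stoch.* 23 (2019), 209–238. Preprint version: arXiv:1708.08904.

[5] D. Belomestny and V. Krätschmer. Optimal stopping under model uncertainty: randomized stopping times approach. *Ann. Appl. Probab.* 26 (2016), 1260–1295. arXiv:1405.2240.

[6] F. Delbaen. The structure of m-stable sets and in particular of the set of risk neutral measures. *Séminaire de Probabilités XXXIX*, Lecture Notes in Math. 1874, Springer (2006), 215–258.

[7] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974), 324–353.

[8] L. G. Epstein and M. Schneider. Recursive multiple-priors. *J. Econom. Theory* 113 (2003), 1–31.

[9] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39 (1953), 42–47.

[10] H. Föllmer and A. Schied. *Stochastic Finance*, 3rd ed. De Gruyter, 2011.

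[11] I. Karatzas and S. G. Kou. Hedging American contingent claims with constrained portfolios. *Finance Stoch.* 2 (1998), 215–258.

[12] M. Kupper and W. Schachermayer. Representation results for law invariant time consistent functions. *Math. Financ. Econ.* 2 (2009), 189–210.

[13] A. Mazzon and P. Tankov. Optimal stopping and divestment timing under scenario ambiguity and learning. arXiv:2408.09349 (2024).

[14] T. Misirpashayev. Constructive model-free lower bound for Bermudan options. arXiv:2611.38922 (2026).

[15] M. Nutz and J. Zhang. Optimal stopping under adverse nonlinear expectation and related games. *Ann. Appl. Probab.* 25 (2015), 2503–2534.

[16] H. Raiffa. Risk, ambiguity, and the Savage axioms: comment. *Quart. J. Econom.* 75 (1961), 690–694.

[17] F. Riedel. Optimal stopping with multiple priors. *Econometrica* 77 (2009), 857–908.

[18] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance* 12 (2002), 271–286.
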